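# Metropolis–Hastings Sampling with Learned Drifts and Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Metropolis–Hastings algorithms propose a move by applying a drift map to the current state and adding independent noise. On smooth product targets in dimension $d$, the random walk needs about $d$ steps and the Langevin drift needs about $d^{1/3}$. We ask whether a better drift, designed or learned, can lower these exponents, and we show that no Lipschitz drift can. With Gaussian noise of any covariance and any $\Lambda$-Lipschitz drift, the relaxation time and the warm-start mixing time are at least $c\,(d/\Lambda^2)^{1/3}$ on every smooth non-Gaussian product target. With small, regular, non-Gaussian noise they are at least $c\,d/\Lambda^2$. Both exponents of $d$ are attained. The drift may couple all coordinates and may depend on the target in any way, and the bounds extend to Markov random fields. They follow from a quantitative irreversibility theorem: a Lipschitz additive noise model has exponentially small overlap with every additive noise model in the opposite direction. This theorem also limits the variational bound of autoencoders and of diffusion models with learned noising.

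## 1 Introduction

Sampling from a high-dimensional density is a basic step in Bayesian inference and generative modeling. The Metropolis–Hastings rule makes the target invariant for any proposal, so the proposal can be chosen purely for speed. Much effort has gone into choosing its mean. Examples include gradient steps, semi-implicit steps (Cotter et al., 2013), proximal steps (Pereyra, 2016) and trained neural networks (Wang et al., 2025).

We consider a target density $p$ on $\mathbb R^d$ and proposals of the form $Y=F(X)+\text{noise}$. For the Metropolis-adjusted Langevin algorithm (MALA), $F$ is a gradient step, and Roberts and Rosenthal (1998) found the time scale $d^{1/3}$. Their analysis does not say whether this scale is caused by the gradient step or by the additive form of the proposal. Gaussian targets suggest the former, since there a constant map $F$ gives independent samples. We prove that Gaussian targets are the exception. For every other smooth product target, the scale $d^{1/3}$ cannot be improved by any drift with a bounded Lipschitz constant.

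Sections 1.1 and 1.2 define the proposals and the targets, and Section 2 reviews what is known. Section 3 contains the irreversibility theorem. Section 4 derives the lower bound for sampling (Theorem 11), shows that its exponents are sharp, and treats variational bounds. All proofs are in Appendix A.

Two of our techniques come from causal inference. Differentiating the two factorizations of a joint log-density is due to Hoyer et al. (2009). Reducing a multivariate model to a simpler one by conditioning follows Peters et al. (2014). Those arguments concern exact equality of distributions, whereas we must handle distributions whose overlap is exponentially small. The main new step is Proposition 7, which controls the derivative of the log-density ratio when the drift maximizes the overlap.

### 1.1 Additive Noise Proposals

Fix a constant $K\ge1$. We call a density $\nu=e^{-U}$ on $\mathbb R$ **regular** if $U$ is even, three times continuously differentiable, and satisfies $1/K\le U''\le K$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

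**Definition 1** *An additive noise proposal is $Y=F(X)+\Sigma^{1/2}\xi$, where $\xi$ is independent of $X$. We consider two types.*

- *Gaussian: $\xi$ is standard normal, $\Sigma$ is any positive definite matrix, and $\sigma^2$ denotes its smallest eigenvalue.*
- *Non-Gaussian: the coordinates of $\xi$ are i.i.d. with a regular density $\nu$ that is not normal, and $\Sigma=\sigma^2\mathrm{Id}$.*

*The proposal has drift constant $\Lambda\ge1$ if*
$$
|\Sigma^{-1/2}(F(x)-F(x'))|\le \frac{\Lambda}{\sigma}\,|x-x'|\qquad\text{for all }x,x'. \tag{1}
$$

Inequality (1) holds whenever $F$ is $\Lambda$-Lipschitz, either for the Euclidean norm or for the norm $|\Sigma^{-1/2}\cdot|$. We require no further smoothness.

**Example 2** The random walk has $F(x)=x$ and $\Lambda=1$. MALA has Gaussian noise, $\Sigma=\sigma^2\mathrm{Id}$ and $F(x)=x+\frac{\sigma^2}{2}\nabla\log p(x)$. If $\|\nabla^2\log p\|\le K$, it has $\Lambda=1+K\sigma^2/2$. A ReLU network of any width and depth is also an admissible drift, with $\Lambda$ given by its Lipschitz constant (or by one, if that is larger).

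Let $P(x,y)$ be the joint density of $X\sim p$ and the proposal $Y$. The Metropolis–Hastings chain accepts with probability $\min\{1,P(y,x)/P(x,y)\}$. With $a(x,y):=\min\{P(x,y),P(y,x)\}$, its **acceptance rate** and **Dirichlet form** are
$$
\alpha=\iint a(x,y)\,dx\,dy,\qquad \mathcal E(f)=\frac12\iint a(x,y)\,(f(x)-f(y))^2\,dx\,dy .
$$
The **relaxation time** is $t_{\rm rel}=\sup_f \operatorname{var}_p(f)/\mathcal E(f)$. The **mixing time** $t_{\rm mix}$ is the least number of steps after which the chain is within total variation distance $1/16$ of $p$, for every initial density bounded by $8p$. Restricting to such warm starts makes a lower bound stronger. The **lazy** chain stays in place with probability $1/2$ at each step.

### 1.2 Target Distributions

We assume that the target is smooth and that many coordinates become independent once the others are fixed.

**Condition 3** *The density $p$ is positive, $\log p$ is seven times continuously differentiable, and $\|\nabla^2\log p\|\le K$. There is a set $I$ of $n$ coordinates that are conditionally independent given $X_{I^c}$, and $|\partial_i^j\log p|\le K$ for $i\in I$ and $3\le j\le7$.*

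For $k\in\{1,3\}$ we define
$$
\tau_k:=\operatorname*{ess\,inf}\ \frac1n\sum_{i\in I}\mathbf E\big[(\partial_i^k\log p(X))^2\,\big|\,X_{I^c}\big].
$$
Thus $\tau_1$ is an average Fisher information, and $\tau_3$ measures non-Gaussianity.

**Example 4**

(i) Let $\pi=e^{\ell}$ be a density on $\mathbb R$ such that $\ell'',\dots,\ell^{(7)}$ are continuous and bounded. We call $p=\pi^{\otimes d}$ a **smooth product target**. It has $n=d$ and $\tau_1>0$. It has $\tau_3>0$ unless $\pi$ is normal. Neither $\tau_1$ nor $\tau_3$ depends on $d$.

(ii) With the same $\ell$, let $p(x)\propto\exp\big(\sum_i\ell(x_i)+\sum_{i\sim j}\psi(x_i,x_j)\big)$ on a graph of maximal degree $\Delta$. Assume that $\psi$ and its first seven derivatives are continuous and bounded. An independent set of the graph gives $n\ge d/(\Delta+1)$, and the conditional densities are within a constant factor of $\pi$. Hence $\tau_3$ is bounded below, uniformly in $d$, as soon as $\sup|\ell'''|$ exceeds $\Delta$ times the supremum of the absolute third partial derivatives of $\psi$.

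**Problem 5** *Fix a smooth non-Gaussian product target. Suppose that in each dimension $d$ we may choose the drift and the noise covariance with full knowledge of the target, subject to a bounded drift constant. Can the Metropolis–Hastings chain mix in $o(d^{1/3})$ steps?*

## 2 Existing Results

### 2.1 Fixing the Drift: Optimal Scaling

On product targets, Roberts et al. (1997) obtain a diffusion limit for the random walk with $\sigma^2\propto d^{-1}$. Roberts and Rosenthal (1998) obtain one for MALA with $\sigma^2\propto d^{-1/3}$. Beskos et al. (2009) and Pillai et al. (2012) treat certain dependent targets. Vogrinc et al. (2023) find the scale $d^{-1/3}$ for the class of first-order locally balanced proposals, and Ottobre et al. (2020) study modified Langevin drifts on Gaussian targets.

Better exponents are known for proposals outside Definition 1. Durmus et al. (2017) reach $d^{1/5}$ with a covariance that depends on the state, and Hamiltonian Monte Carlo needs about $d^{1/4}$ leapfrog steps (Beskos et al., 2013). These analyses expand the acceptance ratio of an explicit family of proposals. Such an expansion is unavailable for an arbitrary drift that changes with $d$ and couples the coordinates.

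### 2.2 Fixing the Drift: Worst-Case Bounds

Over smooth, strongly log-concave targets, MALA needs about $\sqrt d$ steps from a warm start in the worst case (Chewi et al., 2021; Wu et al., 2022). These lower bounds use the formula for the Langevin drift and specially constructed targets whose third derivatives grow with $d$. Problem 5 concerns all drifts and a given target.

### 2.3 Varying the Drift: Large Noise and Exact Reversal

Brown and Jones (2022) bound the acceptance probability for an arbitrary proposal mean by comparing the heights of the proposal and target densities. This rules out noise that is too wide. It gives no information in the regime $\sigma\to0$, where the scaling exponent is determined.

An additive noise proposal is always accepted precisely when the reverse transition is the same additive noise model. Exact reversal of scalar additive noise models is possible only in exceptional cases (Hoyer et al., 2009; Zhang and Hyvärinen, 2009; Peters et al., 2014). Shekhovtsov et al. (2022) prove a related rigidity result for autoencoders with exponential family conditionals. These results do not settle Problem 5, since an acceptance rate of one percent would be enough for a fast sampler. We are not aware of an earlier lower bound on the scaling exponent that covers all Lipschitz drifts.

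## 3 Irreversibility of Additive Noise in High Dimensions

We measure the overlap of two densities by the Bhattacharyya coefficient $\beta(P,Q)=\int\sqrt{PQ}$. For a regular $\nu$, $x\in\mathbb R^d$ and $y\in\mathbb R^m$, consider a forward and a backward model,
$$
P(x,y)=p(x)\prod_{j=1}^m\nu\big(y_j-F_j(x)\big),\qquad
Q(x,y)=q(y)\prod_{i=1}^d\frac1\sigma\,\nu\Big(\frac{x_i-G_i(y)}{\sigma}\Big). \tag{2}
$$
We assume that $F$ is $(\Lambda/\sigma)$-Lipschitz with $\Lambda\ge1$. The dimension $m$, the density $q$ and the measurable map $G$ are arbitrary. Throughout, we put
$$
k=3\ \text{ if $\nu$ is standard normal},\qquad k=1\ \text{ if $\nu$ is not normal}.
$$

### 3.1 Product Distributions

**Theorem 6** *Let $p$ satisfy Condition 3 with $n=d$ and $\tau_k\ge\theta>0$. There are $c>0$ and $\sigma_0\in(0,1]$, depending only on $K$, $\theta$ and $\nu$, such that all models (2) with $\sigma\le\sigma_0$ satisfy*
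$$
\beta(P,Q)\le\exp\big(-c\,\sigma^{2k}n/\Lambda^2\big).
$$

**Proof** See Appendix A.4. ∎

We now state the two main steps. Write $p=\prod_i\pi_i$ with $\pi_i=e^{\ell_i}$. Applying $U'$ coordinatewise, define
$$
\begin{aligned}
N&=y-F(x), & V&=U'(N), & J&=\sigma\,DF(x), & Z&=J^\top V,\\
M&=(x-G(y))/\sigma, & W&=U'(M), & s_i&=\sigma\,\ell_i'(x_i).
\end{aligned}
$$
The matrix $J$ exists almost everywhere and satisfies $\|J\|\le\Lambda$. Differentiating the two factorizations in (2) gives
$$
\sigma\nabla_x\log P=s+Z,\qquad \sigma\nabla_x\log Q=-W,\qquad \rho:=\sigma\nabla_x\log\frac PQ=s+Z+W. \tag{3}
$$

For orientation, suppose that $P=Q$ and that the noise is Gaussian. Then $M+s=-Z$, and $Z$ is symmetric given $X$. On the other hand, Tweedie's formula for posterior cumulants (Efron, 2011) gives $\mathbf E_Q[(M_i+s_i)^3\mid X]=-\sigma^3\ell_i'''(X_i)$. Hence $\ell_i'''=0$.

This argument is not stable. A tiny, rapidly oscillating change of $F$ hardly affects $\beta(P,Q)$ but can make $\rho$ large. We avoid such drifts by keeping $Q$ fixed and passing to the best $F$. Call $F$ **extremal** if it maximizes $\beta(P,Q)$ among all $(\Lambda/\sigma)$-Lipschitz maps. An extremal map exists by Lemma 16. Set
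$$
L=-\log\beta(P,Q),\qquad \mu=e^{L}\sqrt{PQ},
$$
so that $\mu$ is a probability density.

**Proposition 7** *Let $F$ be extremal, let $\sigma\le1$, and suppose that $L\le n\delta^2/\Lambda^2$ for some $\delta\in(0,1]$. Then $\mathbf E_\mu|\rho|^2\le Cn\delta$, where $C$ depends only on $K$.*

**Proof** See Appendix A.2. ∎

The proof integrates by parts, which produces one term containing second derivatives of $F$. That term is proportional to the derivative of the overlap along the heat flow started at $F$. The heat flow preserves Lipschitz constants, so at an extremal map the term has the sign we need.

Proposition 7 only makes a typical $\rho_i$ of size $\sqrt\delta$. The symmetry of $Z$ nevertheless passes to $W+s$ with error $\delta$, because terms that are linear in $\rho$ nearly cancel. This gain gives the sharp exponent.

**Proposition 8** *In the setting of Proposition 7, let $\varphi$ be an odd $C^2$ function and let $w_i,b_i$ be $C^1$ functions with $b_i=\ell_i'$ wherever $w_i\neq0$. Assume that these functions and the indicated derivatives are bounded by $K'$. Then*
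$$
\Big|\sum_{i=1}^n\mathbf E_\mu\big[w_i(X_i)\,\varphi\big(W_i+\sigma b_i(X_i)\big)\big]\Big|\le Cn\delta,
$$
*where $C$ depends only on $K$ and $K'$.*

**Proof** See Appendix A.3. ∎

For suitable test functions, the backward model forces the same sum to be of order $n\sigma^k$. Thus $\delta\ge c\,\sigma^k$, which is Theorem 6.

### 3.2 From Product to Dependent Distributions

Conditioning on some coordinates of $X$ preserves the form of both models in (2). For Gaussian noise, so does adding a noisy linear observation of $X$ to $Y$. The first operation handles dependent targets, and the second removes all restrictions on the covariance. We write $\gamma_A$ for the density of $\mathcal N(0,A)$.

**Theorem 9** *Let $p$ satisfy Condition 3 with $\tau_k\ge\theta>0$.*

(i) *The conclusion of Theorem 6 holds without the assumption $n=d$.*

(ii) *In the Gaussian case, let $P=p(x)\gamma_A(y-F(x))$ and $Q=q(y)\gamma_B(x-G(y))$. Assume that $B\succeq\sigma^2\mathrm{Id}$ and that $A^{-1/2}F$ is $(\Lambda/\sigma)$-Lipschitz, with any $\sigma>0$ and $\Lambda\ge1$. Then*
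$$
\beta(P,Q)\le\exp\big(-c\min\{\sigma,1\}^6\,n/\Lambda^2\big),
$$
*where $c>0$ depends only on $K$ and $\theta$.*

**Proof** See Appendix A.5. ∎

## 4 Consequences for Algorithms

### 4.1 Lower Bounds for Metropolis–Hastings

Theorem 9 shows that a proposal with large noise is rarely accepted. Small noise does not imply small moves, since the drift itself may jump far. But a move from $x$ to $y$ is accepted only if $F(y)$ is also close to $x$. The unordered pair $\{x,F(x)\}$ is therefore almost conserved, and this yields a slowly changing observable.

**Lemma 10** *Assume $\|\nabla^2\log p\|\le K$. For every additive noise proposal, the chain and its lazy version satisfy*
$$
\min\{t_{\rm rel},t_{\rm mix}\}\ge\frac{c}{\min\{\sigma,1\}^2\sqrt\alpha},
$$
*where $c>0$ depends only on $K$.*

**Proof** See Appendix A.6. ∎

We can now answer Problem 5 in the negative.

**Theorem 11** *Let $p$ satisfy Condition 3. Consider a Metropolis–Hastings chain, lazy or not, whose additive noise proposal has drift constant $\Lambda$.*

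(i) *If the noise is Gaussian and $\tau_3\ge\theta>0$, then for every covariance $\Sigma$,*
$$
\min\{t_{\rm rel},t_{\rm mix}\}\ge c\,(n/\Lambda^2)^{1/3}.
$$

(ii) *If the noise is non-Gaussian, $\tau_1\ge\theta>0$ and $\sigma\le\sigma_0$, then*
$$
\min\{t_{\rm rel},t_{\rm mix}\}\ge c\,n/\Lambda^2 .
$$

*The constants $c,\sigma_0>0$ depend only on $K$, $\theta$ and $\nu$.*

**Proof** See Appendix A.7. ∎

In particular, a mixing time that does not grow with $n$ requires a drift constant of order at least $\sqrt n$. Part (ii) says that, among regular noise densities at small scales, only the normal one allows a drift with bounded $\Lambda$ to improve on the random walk exponent.

Neither the assumption on $\tau_3$ in (i) nor the assumption on $\sigma$ in (ii) can be dropped. If $p$ is the law of the noise itself, then $F=0$ produces independent samples.

### 4.2 Attaining the Bounds

The classical algorithms match these bounds. The next statement follows from a standard conductance argument (Lovász and Simonovits, 1993; Dwivedi et al., 2019). We include it so that the upper and lower bounds refer to the same quantities.

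**Proposition 12** *Let $p=\pi^{\otimes d}$ be a smooth product target. Use MALA if $k=3$ and the random walk if $k=1$, and let $Q(x,y)=P(y,x)$.*

(i) *For $\sigma\le1$ we have $\beta(P,Q)\ge\exp(-C\sigma^{2k}d)$.*

(ii) *If $\pi$ is strongly log-concave and $\eta>0$, then the lazy chain with $\sigma^2=d^{-1/k-\eta}$ has $t_{\rm mix}=O(d^{1/k+\eta})$.*

**Proof** See Appendix A.8. ∎

Part (i) shows that the factor $\sigma^{2k}n$ in Theorem 6 is optimal. Part (ii) and Theorem 11 together determine the best possible exponent.

**Corollary 13** *Fix a smooth, strongly log-concave, non-Gaussian product target. Let $t^*(d)$ be the infimum of $t_{\rm mix}$ over all chains, lazy or not, with a Gaussian additive noise proposal of drift constant $\Lambda_d$, where $2\le\Lambda_d=d^{o(1)}$. Then*
$$
\lim_{d\to\infty}\frac{\log t^*(d)}{\log d}=\frac13 .
$$
*For a fixed non-Gaussian regular noise density and $\sigma\le\sigma_0$, the corresponding limit is $1$.*

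### 4.3 Variational Bounds

In Theorem 9(ii), we can read $P$ as data followed by an encoder and $Q$ as a prior followed by a decoder. The expected evidence lower bound falls short of its ideal value $\mathbf E\log p(X)$ by $\mathrm{KL}(P\|Q)$. By Jensen's inequality, this divergence is at least $-2\log\beta(P,Q)$.

**Corollary 14** *In the setting of Theorem 9(ii), the expected evidence lower bound is at most*
$$
\mathbf E\log p(X)-2c\min\{\sigma,1\}^6\,n/\Lambda^2
$$
*for every latent dimension, prior density and decoder mean.*

The corollary also applies to Markovian diffusion models with learned noising. Suppose that the first noising step has a $\Lambda$-Lipschitz mean, and that this step and the last denoising step have covariance $h\,\mathrm{Id}$ with $h\le1$. Marginalizing both path measures to these two time points shows that their divergence is at least $2ch^3n/\Lambda^2$, whatever the other steps are. For the fixed Ornstein–Uhlenbeck process, lower bounds with a better dependence on the step size are known (Chen et al., 2023; see also Akhtar et al., 2026).

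## 5 Discussion and Future Work

For smooth non-Gaussian product targets, the exponent $1/3$ is a property of additive Gaussian noise. A Lipschitz drift can improve constants and adapt to the geometry of the target, but it cannot improve this exponent, however much computation goes into choosing it. Some departure from additive Gaussian noise, such as the state-dependent covariance of Durmus et al. (2017), is therefore needed unless the Lipschitz constant grows with the dimension.

Our results have three limits. First, they become trivial when $\Lambda$ reaches $\sqrt n$, and we do not know whether a rougher drift can mix faster. Second, they concern one fixed proposal. Theorem 9 applies to each member of a mixture or sequence of proposals, but the slow observable in Lemma 10 depends on the drift. Third, the non-Gaussian case covers only symmetric, strongly log-concave noise with independent coordinates. Heavy-tailed noise and targets without conditional independence remain to be studied.

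## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $d,n,m,\sigma,\Lambda,\delta,F,G$ or $q$.

### A.1 Some Lemmata

We use three standard concentration bounds.

- **(B)** If $H_j$ are independent and centered with $\mathbf Ee^{|H_j|/C}\le2$, then $\log\mathbf E\exp(\lambda\sum_j a_jH_j)\le C\lambda^2\sum_j a_j^2$ whenever $|\lambda|\max_j|a_j|\le c$ (Vershynin, 2018, Section 2.8).
- **(HW)** If $V_j$ are independent with $\mathbf Ee^{tV_j}\le e^{Kt^2/2}$ for all $t$, then $\log\mathbf E\exp(\lambda\sum_{j\ne l}A_{jl}V_jV_l)\le C\lambda^2\|A\|_F^2$ whenever $|\lambda|\,\|A\|\le c$ (Rudelson and Vershynin, 2013, proof of Theorem 1.1).
- **(Lip)** If $N\sim\nu^{\otimes m}$ with $U''\ge1/K$ and $f$ is $a$-Lipschitz, then $\log\mathbf E\exp(\lambda(f(N)-\mathbf Ef(N)))\le Ka^2\lambda^2/2$ (Bakry–Émery criterion and Herbst's argument; Ledoux, 2001, Chapter 5).

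**Lemma 15** *If $X$ has density $e^{\ell}$ with $\|\nabla^2\ell\|\le K$, then $\mathbf Ee^{v\cdot\nabla\ell(X)}\le e^{K|v|^2/2}$ for all $v$. In dimension one, $\mathbf E[\ell''(X)+\ell'(X)^2]=0$.*

**Proof** We have $1=\int e^{\ell(x+v)}dx\ge\int e^{\ell(x)+v\cdot\nabla\ell(x)-K|v|^2/2}dx$. In dimension one it follows that $(e^\ell)'$ and $(e^\ell)''$ are integrable, so $\int(e^\ell)''=0$. ∎

The lemma applies to each $\pi_i$ and to $\nu$. Since $|t|\le K|U'(t)|$, all moments of $\nu$ are bounded in terms of $K$.

From here through Appendix A.4 we are in the setting of Section 3.1, with $\sigma\le1$. We call a statistic $H$ **$P$-small** if
$$
\log\mathbf E_Pe^{\lambda H}\le Cn\Lambda^2\lambda^2\qquad\text{for }|\lambda|\le c/\Lambda^2,
$$
and we define $Q$-small in the same way. By (B) and $\Lambda\ge1$, a sum of $n$ conditionally independent, conditionally centered, uniformly sub-exponential terms is small.

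**Lemma 16** *An extremal map exists. Moreover, if $L\le n\delta^2/\Lambda^2$ with $\delta\in(0,1]$, then the following hold.*

(a) *The vectors $s$, $V$, $Z$ and $W$ have finite moments of all orders under $\mu$.*

(b) *Every $\mu$-integrable $H$ satisfies $\mathbf E_\mu H\le2L+\log\mathbf E_Pe^H$, and likewise with $Q$. If $H$ is $P$-small or $Q$-small, then $|\mathbf E_\mu H|\le Cn\delta$.*

(c) *Let $f(x,y)$ be locally Lipschitz in $x$, with $f,\partial_{x_i}f\in L^2(\mu)$. Then*
$$
-\mathbf E_\mu[\sigma\partial_{x_i}f]=\tfrac12\mathbf E_\mu[f\,(s_i+Z_i-W_i)]
=\mathbf E_\mu[f\,(s_i+Z_i-\tfrac12\rho_i)]=\mathbf E_\mu[f\,(\tfrac12\rho_i-W_i)]. \tag{4}
$$

**Proof** The supremum of $\beta$ is positive because $P>0$. Take a maximizing sequence $F^{(j)}$. If $|F^{(j)}(0)|\to\infty$ along a subsequence, then $|Y|\to\infty$ in probability under the forward models. As $Q$ is fixed, this would force $\beta\to0$. Hence $F^{(j)}(0)$ is bounded, and by the Arzelà–Ascoli theorem a subsequence converges pointwise to a $(\Lambda/\sigma)$-Lipschitz map. The forward densities converge in $L^1$ by Scheffé's lemma, so the limit is extremal.

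(a) The Cauchy–Schwarz inequality gives $\mathbf E_\mu|H|\le e^L(\mathbf E_PH^2)^{1/2}$, and likewise with $Q$. By Lemma 15, $s$, $V$ and $Z$ have all moments under $P$, and $W$ has all moments under $Q$.

(b) We have $\log(\mu/P)+\log(\mu/Q)=2L$, and both divergences are nonnegative. Hence $\mathrm{KL}(\mu\|P)\le2L$ and $\mathrm{KL}(\mu\|Q)\le2L$. The first claim is now the Donsker–Varadhan inequality. A small $H$ is $\mu$-integrable by the argument for (a). Applying the first claim to $\pm\lambda H$ with $\lambda=c\delta/\Lambda^2$ gives
$$
|\mathbf E_\mu H|\le 2L/\lambda+Cn\Lambda^2\lambda\le Cn\delta .
$$

(c) For each $y$ with $q(y)>0$, the function $\mu(\cdot,y)$ is locally Lipschitz, and (3) gives $\sigma\nabla_x\log\mu=(s+Z-W)/2$. By (a), both $f\mu$ and $\partial_{x_i}(f\mu)$ are integrable. The latter therefore has integral zero. The other two forms follow from $\rho=s+Z+W$. ∎

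The last lemma is one-dimensional. It is the only place in the proof of Theorem 6 where the two types of noise differ.

**Lemma 17** *There are a constant $\kappa\neq0$ and a bounded, odd, smooth function $\varphi$ with bounded derivatives, both depending only on $\nu$, with the following property. Let $\pi=e^\ell$ be one of the $\pi_i$. Let $w,b\in C^4$ be bounded together with their first four derivatives, with $b=\ell'$ wherever $w\neq0$. Put*
$$
\Psi(x,t)=w(x)\,\varphi\big(U'(t)+\sigma b(x)\big).
$$
*Then there is a function $h$ with $|h|\le C$ such that, for $\xi\sim\nu$,*
$$
\sup_{u\in\mathbb R}\big|\mathbf E[\Psi(u+\sigma\xi,\xi)-h(u+\sigma\xi)]\big|\le C\sigma^{k+1},\qquad
\Big|\int\pi h-\kappa\sigma^k\!\int\pi w\,\ell^{(k)}\Big|\le C\sigma^{k+1}. \tag{5}
$$
*Here $C$ depends only on $K$, $\nu$ and the bounds on $w$ and $b$.*

**Proof** *Gaussian noise.* Take $\varphi=\sin$ and $g=we^{\mathrm i\sigma b}$, so that $\Psi(x,t)=\operatorname{Im}(g(x)e^{\mathrm it})$. Define
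$$
h=e^{-1/2}\operatorname{Im}\sum_{j=0}^3\frac{(\mathrm i\sigma)^j}{j!}\,g^{(j)} .
$$
Let $T$ be the cubic Taylor polynomial of $g(u+\cdot)$ at zero. Every polynomial $f$ satisfies $\mathbf E[f(\xi)e^{\mathrm i\xi}]=e^{-1/2}\mathbf Ef(\xi+\mathrm i)$. Therefore
$$
\mathbf E[g(u+\sigma\xi)e^{\mathrm i\xi}]=e^{-1/2}\,\mathbf E\,T(\sigma\xi+\mathrm i\sigma)+O(\sigma^4)
=e^{-1/2}\sum_{j=0}^3\frac{(\mathrm i\sigma)^j}{j!}\,\mathbf E\,T^{(j)}(\sigma\xi)+O(\sigma^4).
$$
Since $|T^{(j)}(\sigma\xi)-g^{(j)}(u+\sigma\xi)|\le C|\sigma\xi|^{4-j}$, the first bound in (5) follows.

For the second bound, put $z=-\mathrm i\sigma$. Integration by parts gives
$$
\int\pi h=e^{-1/2}\operatorname{Im}\int\pi\,w\,e^{-z\ell'}\Big(1+z\ell'+\frac{z^2}{2}(\ell''+\ell'^2)+\frac{z^3}{6}(\ell'''+3\ell'\ell''+\ell'^3)\Big).
$$
Where $w\ne0$, the function $\ell'=b$ is bounded. There, the product of $e^{-z\ell'}$ and the bracket equals $1+z^2\ell''/2+z^3\ell'''/6+O(\sigma^4)$. Its imaginary part is $\sigma^3\ell'''/6+O(\sigma^4)$. Thus $\kappa=e^{-1/2}/6$.

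*Non-Gaussian noise.* For $\varphi\in C_c^\infty$ let
$$
a_1=\mathbf E[\xi\,\varphi(U'(\xi))],\qquad a_2=\mathbf E[\varphi'(U'(\xi))].
$$
We claim that $a_1\ne a_2$ for some odd $\varphi$. Both numbers vanish for even $\varphi$, so otherwise they agree for all $\varphi$. The density $\omega$ of $U'(\xi)$ then satisfies $\omega'(U'(t))=-t\,\omega(U'(t))$. We also have $\omega(U'(t))=e^{-U(t)}/U''(t)$. Taking logarithmic derivatives yields
$$
U'''=U''\,\zeta,\qquad\text{where }\zeta(t)=tU''(t)-U'(t).
$$
Then $\zeta'=tU'''=tU''\zeta$ and $\zeta(0)=0$. Hence $\zeta\equiv0$ and $U'''\equiv0$, so $\nu$ is normal. This contradiction proves the claim.

Fix an odd $\varphi$ with $a_1\neq a_2$, and put $h=\sigma(a_1w'+a_2wb)$. By symmetry $\mathbf E\varphi(U'(\xi))=0$. Taylor expansion in $\sigma$ then shows that both $\mathbf E\Psi(u+\sigma\xi,\xi)$ and $\mathbf Eh(u+\sigma\xi)$ equal $h(u)+O(\sigma^2)$, uniformly in $u$. Finally $\int\pi w'=-\int\pi w\ell'$, so $\int\pi h=\sigma(a_2-a_1)\int\pi w\ell'$. Thus $\kappa=a_2-a_1$. ∎

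### A.2 Proof of Proposition 7

Since $|\rho|^2=\rho\cdot W+\rho\cdot s+\rho\cdot Z$, it suffices to bound the expectation of each term from above.

*Step 1: the term $\rho\cdot W$.* Apply (4) with $f=W_i$, for which $\sigma\partial_{x_i}f=U''(M_i)$. This gives
$$
\mathbf E_\mu[\rho\cdot W]=2\,\mathbf E_\mu\sum_i\big(U'(M_i)^2-U''(M_i)\big).
$$
Under $Q$, the $M_i$ are i.i.d. with density $\nu$. By Lemma 15 the summands are centered and sub-exponential, so the sum is $Q$-small. Hence $\mathbf E_\mu[\rho\cdot W]\le Cn\delta$. As $U''\le K$, we also obtain $\mathbf E_\mu|W|^2\le Cn$.

*Step 2: the term $\rho\cdot s$.* Apply (4) with $f=s_i$ to get
$$
\mathbf E_\mu[\rho\cdot s]=2\sigma^2\,\mathbf E_\mu\sum_i\big(\ell_i''(X_i)+\ell_i'(X_i)^2\big)+2\,\mathbf E_\mu[s\cdot Z].
$$
The sum is $P$-small by Lemma 15, which also gives $\mathbf E_\mu|s|^2\le Cn$. Under $P$, the vector $V$ is independent of $X$, and $s\cdot Z=(Js)\cdot V$. Applying Lemma 15 first to $V$ and then to the independent $s_i$, we get
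$$
\mathbf E_Pe^{\lambda s\cdot Z}\le\mathbf E_P\exp\big(K\lambda^2\Lambda^2|s|^2/2\big)\le\exp(Cn\Lambda^2\lambda^2)\qquad\text{for }|\lambda|\le c/\Lambda.
$$
Thus $|\mathbf E_\mu[s\cdot Z]|\le Cn\delta$, and $\mathbf E_\mu[\rho\cdot s]\le Cn\delta$.

*Step 3: extremality.* Let $F_t(x)=\mathbf EF(x+\sigma\sqrt{2t}\,\xi')$, with $\xi'$ standard normal, and let $E_t=F_t-F$. The map $E_t$ is bounded. For $\varepsilon\in(0,1]$, the map $F+\varepsilon E_t$ is $(\Lambda/\sigma)$-Lipschitz. Extremality, $U''\le K$ and Jensen's inequality give
$$
1\ge\mathbf E_\mu\exp\Big(\frac12\sum_j\big[U(N_j)-U(N_j-\varepsilon E_{t,j})\big]\Big)
\ge\exp\Big(\frac\varepsilon2\,\mathbf E_\mu[V\cdot E_t]-\frac{K\varepsilon^2}{4}\,\mathbf E_\mu|E_t|^2\Big).
$$
Letting $\varepsilon\to0$, we find $\mathbf E_\mu[V\cdot E_t]\le0$.

By the heat equation, $E_t=\int_0^t\sigma^2\Delta F_u\,du$, where $\Delta$ is the Laplacian. For fixed dimensions, $\sup_x|\Delta F_u(x)|=O(u^{-1/2})$, so Fubini's theorem gives
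$$
\frac1t\int_0^t\mathbf E_\mu[V\cdot\sigma^2\Delta F_u]\,du\le0. \tag{6}
$$
Write $J_u=\sigma DF_u$ and $\Gamma=\operatorname{diag}(U''(N_j))$, and note that $\sigma\partial_{x_i}V=-\Gamma Je_i$. Apply (4) with $f=V\cdot J_ue_i$ and sum over $i$:
$$
\mathbf E_\mu[V\cdot\sigma^2\Delta F_u]=\mathbf E_\mu\operatorname{tr}(J_u^\top\Gamma J)-\tfrac12\mathbf E_\mu\big[J_u^\top V\cdot(s+Z-W)\big].
$$
As $u\to0$, we have $J_u\to J$ almost everywhere, and $\|J_u\|\le\Lambda$. By Lemma 16(a) and dominated convergence, letting $t\to0$ in (6) yields
$$
\mathcal T:=\mathbf E_\mu\operatorname{tr}(J^\top\Gamma J)\le\tfrac12\mathbf E_\mu[Z\cdot(s+Z-W)]. \tag{7}
$$
Substituting $W=\rho-s-Z$, we can rewrite (7) as
$$
\mathbf E_\mu[\rho\cdot Z]\le2\big(\mathbf E_\mu|Z|^2-\mathcal T\big)+2\,\mathbf E_\mu[s\cdot Z]. \tag{8}
$$

*Step 4: the term $\rho\cdot Z$.* With $A=JJ^\top$, let
$$
H:=|Z|^2-\operatorname{tr}(J^\top\Gamma J)=\sum_{j\neq l}A_{jl}V_jV_l+\sum_jA_{jj}\big(V_j^2-U''(N_j)\big).
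$$
We have $\|A\|\le\Lambda^2$ and $\|A\|_F^2\le\Lambda^2\|J\|_F^2$. Condition on $X$, apply (HW) and (B) to the two sums, and combine them by the Cauchy–Schwarz inequality. The result is
$$
\mathbf E_P\exp\big(\lambda H-C\lambda^2\Lambda^2\|J\|_F^2\big)\le1\qquad\text{for }0<\lambda\le c/\Lambda^2 .
$$
Since $U''\ge1/K$, we have $\mathbf E_\mu\|J\|_F^2\le K\mathcal T$. Lemma 16(b) therefore gives $\mathbf E_\mu H\le2L/\lambda+C\lambda\Lambda^2\mathcal T$. Choosing $\lambda=c\delta/\Lambda^2$ with $c$ small enough, we obtain
$$
\mathbf E_\mu|Z|^2-\mathcal T\le Cn\delta+\tfrac\delta2\,\mathcal T. \tag{9}
$$
It remains to bound $\mathcal T$, which is finite. By (7), (9) and Steps 1 and 2,
$$
2\mathcal T\le\tfrac54\mathbf E_\mu|Z|^2+\mathbf E_\mu|s-W|^2\le\tfrac{15}8\mathcal T+Cn .
$$
Hence $\mathcal T\le Cn$. Now (8), (9) and Step 2 give $\mathbf E_\mu[\rho\cdot Z]\le Cn\delta$. ∎

### A.3 Proof of Proposition 8

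Let $\Phi_i(x,t)=w_i(x)\varphi'(U'(t)+\sigma b_i(x))$. Where $w_i(X_i)\ne0$, we have $W_i+\sigma b_i(X_i)-\rho_i=-Z_i$. Since $\varphi$ is odd, Taylor's theorem gives
$$
w_i(X_i)\,\varphi\big(W_i+\sigma b_i(X_i)\big)=-w_i(X_i)\varphi(Z_i)+\rho_i\,\Phi_i(X_i,M_i)+O(\rho_i^2).
$$
We sum over $i$ and bound the three expectations under $\mu$.

For fixed $X$, the first sum $\sum_iw_i(X_i)\varphi(Z_i)$ is an odd function of $N$ with Lipschitz constant at most $C\Lambda\sqrt n$. Under $P$ it has conditional mean zero, so it is $P$-small by (Lip).

For the second sum, (4) gives
$$
\mathbf E_\mu\sum_i\rho_i\Phi_i(X_i,M_i)=-2\,\mathbf E_\mu\sum_i\big(\sigma\partial_x\Phi_i+\partial_t\Phi_i-U'(M_i)\,\Phi_i\big)(X_i,M_i).
$$
Under $Q$ and given $Y$, we have $X_i=G_i(Y)+\sigma M_i$ with independent $M_i\sim\nu$. The summands on the right are then independent and bounded by $C(1+|U'(M_i)|)$. They are centered, by integration by parts against $\nu$. Their sum is therefore $Q$-small.

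By Lemma 16(b), the first two expectations are at most $Cn\delta$ in absolute value. The same holds for the third by Proposition 7. ∎

### A.4 Proof of Theorem 6

Replacing $F$ by an extremal map can only increase $\beta(P,Q)$, so we may assume that $F$ is extremal.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define
$$
w_i=\ell_i^{(k)}\,\chi(\ell_i'/R),\qquad b_i=\ell_i'\,\chi\big(\ell_i'/(2R)\big).
$$
By Lemma 15 and $|\ell_i'''|\le K$, we can choose $R=R(K,\theta)$ such that $\int\pi_iw_i\ell_i^{(k)}\ge\int\pi_i(\ell_i^{(k)})^2-\theta/2$ for all $i$. Then
$$
\sum_i\int\pi_iw_i\ell_i^{(k)}\ge n\theta/2. \tag{10}
$$
By Condition 3, the functions $w_i,b_i$ and their first four derivatives are bounded in terms of $K$ and $R$. Also $b_i=\ell_i'$ wherever $w_i\ne0$. Let $\Psi_i$ and $h_i$ be given by Lemma 17, and put
$$
\epsilon_i(u)=\mathbf E[\Psi_i(u+\sigma\xi,\xi)-h_i(u+\sigma\xi)].
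$$

Suppose that $L\le n\delta^2/\Lambda^2$ for some $\delta\in(0,1]$. Consider the identity
$$
\begin{aligned}
\sum_i\int\pi_ih_i={}&\sum_i\Psi_i(X_i,M_i)-\sum_i\Big[\Psi_i(X_i,M_i)-h_i(X_i)-\epsilon_i(G_i(Y))\Big]\\
&-\sum_i\Big[h_i(X_i)-\int\pi_ih_i\Big]-\sum_i\epsilon_i(G_i(Y)),
\end{aligned}
$$
and take expectations under $\mu$.

- The first sum on the right contributes at most $Cn\delta$ in absolute value, by Proposition 8.
- The second sum has bounded terms that are independent and centered under $Q$ given $Y$. It is $Q$-small.
- The third sum has bounded terms that are independent and centered under $P$. It is $P$-small.
- The fourth sum is at most $Cn\sigma^{k+1}$ in absolute value, by (5).

By (5) and (10), the left side is at least $|\kappa|\sigma^kn\theta/2-Cn\sigma^{k+1}$ in absolute value. Hence
$$
|\kappa|\,\theta\,\sigma^k/2\le C\delta+C\sigma^{k+1}.
$$
For $\sigma\le\sigma_0$ with $\sigma_0$ small enough, this implies $\delta\ge c_1\sigma^k$ for a constant $c_1\in(0,1]$. The supposition therefore fails for $\delta=c_1\sigma^k/2$. This means $L>c_1^2\sigma^{2k}n/(4\Lambda^2)$. ∎

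### A.5 Proof of Theorem 9

(i) Condition both models on $X_{I^c}=v$. Under $P$, the vector $X_I$ then has a product density, which satisfies the assumptions of Theorem 6 for almost every $v$. The map $F(\cdot,v)$ is still $(\Lambda/\sigma)$-Lipschitz. Under $Q$, conditioning changes the density of $Y$ but not the law of $X_I$ given $Y$. The conditional densities $P_v,Q_v$ thus have the form (2). If $\bar p$ and $\bar q$ denote the two marginal densities of $X_{I^c}$, then
$$
\beta(P,Q)=\int\sqrt{\bar p(v)\,\bar q(v)}\;\beta(P_v,Q_v)\,dv\le\exp(-c\,\sigma^{2k}n/\Lambda^2).
$$

(ii) An invertible linear change of $y$ does not affect $\beta$, so we may assume $A=\mathrm{Id}$. Let $\sigma_1=\min\{\sigma,\sigma_0\}$ and $S=(\sigma_1^{-2}\mathrm{Id}-B^{-1})^{1/2}$. Multiply both $P$ and $Q$ by $\gamma_{\mathrm{Id}}(y'-Sx)$, where $y'\in\mathbb R^d$ is a new variable. This again leaves $\beta$ unchanged.

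The new forward model has standard normal noise and mean $x\mapsto(F(x),Sx)$. This map is $(\sqrt2\Lambda/\sigma_1)$-Lipschitz. In the new backward model, $X$ given $(Y,Y')$ is normal with precision matrix $B^{-1}+S^2=\sigma_1^{-2}\mathrm{Id}$. Part (i) therefore applies with $\sigma_1$ and $\sqrt2\Lambda$. The claim follows from $\sigma_1\ge\sigma_0\min\{\sigma,1\}$. ∎

### A.6 Proof of Lemma 10

Let $u$ be a unit eigenvector of $\Sigma$ for the eigenvalue $\sigma^2$. In the non-Gaussian case take $u=e_1$. Then $\mathbf E_P(u\cdot(Y-F(X)))^4\le C\sigma^4$. Define
$$
\psi_+(x)=\max\{u\cdot x,\,u\cdot F(x)\},\qquad\psi_-(x)=\min\{u\cdot x,\,u\cdot F(x)\}.
$$
Both functions satisfy
$$
|\psi_\pm(x)-\psi_\pm(y)|\le|u\cdot(y-F(x))|+|u\cdot(x-F(y))|.
$$
Since $a$ is symmetric and $a\le P$, the Cauchy–Schwarz inequality gives
$$
\mathcal E(\psi_\pm)\le2\iint a(x,y)\,\big(u\cdot(y-F(x))\big)^2dx\,dy\le C\sigma^2\sqrt\alpha. \tag{11}
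$$

We next show that one of these functions is spread out under $p$. The derivative of the density of $u\cdot X$ has $L^1$ norm at most $\mathbf E|u\cdot\nabla\log p(X)|$, which is at most $\sqrt K$ by Lemma 15. That density is therefore bounded by $\sqrt K/2$.

Let $\mathcal I_\pm$ be the closed interval between the $1/8$ and $7/8$ quantiles of $\psi_\pm(X)$. With probability at least $1/2$, both variables lie in their intervals. As $u\cdot X$ always equals one of them, it lies in $\mathcal I_+\cup\mathcal I_-$ with probability at least $1/2$. One of the intervals, say $[t_0,t_1]$ belonging to $\psi$, thus has length at least $1/(2\sqrt K)$.

Let $f$ be $(\psi-t_0)/(t_1-t_0)$ clipped to $[0,1]$. It takes each of the values $0$ and $1$ with probability at least $1/8$, so $\operatorname{var}_p(f)\ge1/16$. By (11) and the trivial bound $\mathcal E(f)\le\alpha/2$,
$$
\mathcal E(f)\le C\min\{\sigma,1\}^2\sqrt\alpha .
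$$
This proves the claim for $t_{\rm rel}$.

For $t_{\rm mix}$, note that $1-\lambda^j\le j(1-\lambda)$ for $\lambda\in[-1,1]$. By reversibility and the spectral theorem, the stationary chain satisfies $\mathbf E(f(X^{(j)})-f(X^{(0)}))^2\le2j\,\mathcal E(f)$. Now start from $p$ conditioned on $\{f=0\}$, whose density is at most $8p$. Then $\mathbf Ef(X^{(j)})^2\le16j\,\mathcal E(f)$, whereas $\mathbf E_pf^2\ge1/8$. The total variation distance after $j$ steps is thus at least $1/8-16j\,\mathcal E(f)$, and $t_{\rm mix}\ge1/(256\,\mathcal E(f))$.

Passing to the lazy chain halves $\mathcal E$, so the same bounds hold for it. ∎

### A.7 Proof of Theorem 11

Let $Q(x,y)=P(y,x)$. This is a backward model with $q=p$ and $G=F$, and
$$
\alpha=\int\min\{P,Q\}\le\beta(P,Q).
$$
For Gaussian noise, apply Theorem 9(ii) with $A=B=\Sigma$. For non-Gaussian noise, rescale $y$ by $1/\sigma$ and apply Theorem 9(i). In both cases the required Lipschitz bound is (1).

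With $z=\min\{\sigma,1\}^2$, we obtain $\alpha\le\exp(-cz^kn/\Lambda^2)$. By Lemma 10,
$$
\frac1{\min\{t_{\rm rel},t_{\rm mix}\}}\le C\sup_{z>0}\,z\exp\Big(-\frac{cz^kn}{2\Lambda^2}\Big)\le C\Big(\frac{\Lambda^2}{n}\Big)^{1/k}.\qquad∎
$$

### A.8 Proof of Proposition 12

(i) Both $P$ and $Q$ are $d$-fold products of bivariate densities $P_1$ and $Q_1$. Let $r=\log(P_1/Q_1)$. For the random walk, $r(x,y)=\ell(x)-\ell(y)$. For MALA,
$$
r(x,y)=\ell(x)-\ell(y)+\tfrac12(y-x)\big(\ell'(x)+\ell'(y)\big)+\tfrac{\sigma^2}8\big(\ell'(y)^2-\ell'(x)^2\big).
$$
The first three terms form the error of the trapezoidal rule, which is at most $K|y-x|^3/12$ in absolute value. For both algorithms $|y-x|\le\sigma(|\xi|+|\ell'(x)|)$, and hence
$$
|r|\le C\sigma^k\big(1+|\xi|+|\ell'(x)|\big)^3. \tag{12}
$$
The function $r$ is antisymmetric, and $|P_1-Q_1|\le(P_1+Q_1)|r|$. Therefore
$$
0\le\mathbf E_{P_1}r=\tfrac12\int(P_1-Q_1)\,r\le\mathbf E_{P_1}r^2\le C\sigma^{2k}.
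$$
It follows that $-2\log\beta(P,Q)\le\mathrm{KL}(P\|Q)\le C\sigma^{2k}d$.

(ii) Now $\sigma^{2k}d=d^{-k\eta}$. Under $P$, the variable $\log(P/Q)$ is a sum of $d$ independent copies of $r$, and its mean tends to zero. By (12) and the Marcinkiewicz–Zygmund inequality, its $j$th absolute central moment is $O(d^{-jk\eta/2})$ for every $j\ge2$. Markov's inequality with large $j$ gives $P(\log(P/Q)>1)=o(\sigma)$.

Strong log-concavity gives a dimension-free isoperimetric inequality (Bakry and Ledoux, 1996): every partition $A_1,A_2,A_3$ of $\mathbb R^d$ satisfies
$$
p(A_3)\ge c\,\operatorname{dist}(A_1,A_2)\min\{p(A_1),p(A_2)\}.
$$
Let $A$ be a set with $1/256<p(A)\le1/2$. Let $A_1\subseteq A$ and $A_2\subseteq A^c$ consist of the points from which the proposal lands on the other side with probability less than $1/4$, and let $A_3$ be the rest.

The proposals from $x\in A_1$ and $x'\in A_2$ are more than $1/2$ apart in total variation. Their Kullback–Leibler divergence is at most $C|x-x'|^2/\sigma^2$, so Pinsker's inequality gives $|x-x'|\ge c\sigma$. If $p(A_1)\le p(A)/2$ or $p(A_2)\le p(A^c)/2$, then $p(A_3)\ge p(A)/2$. Otherwise the isoperimetric inequality applies. In either case $p(A_3)\ge c\sigma p(A)$, so under $P$ the pair $(X,Y)$ is separated by $A$ with probability at least $c\sigma p(A)$.

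We have $a\ge P/e$ on $\{\log(P/Q)\le1\}$, and $a$ is symmetric. For large $d$, uniformly in $A$, this yields
$$
\int_A\int_{A^c}a(x,y)\,dy\,dx\ge c\,\sigma\,p(A).
$$
The $s$-conductance $\Phi_s$ of the lazy chain with $s=1/256$ is thus at least $c\sigma$. By Lovász and Simonovits (1993, Corollary 1.5), a lazy reversible chain with initial density at most $8p$ is within total variation distance $8s+8(1-\Phi_s^2/2)^j$ of $p$ after $j$ steps. This is at most $1/16$ for $j\ge C/\sigma^2$. ∎
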